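# One Long Plateau: Global Convergence of Transformers with Unconstrained Queries and Keys on In-Context Associative Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing analyses of higher-order induction circuits build part of the circuit into the parameterization or the training schedule. We study the permutation recall task of Varre and Flammarion in a two-layer attention-only transformer with unconstrained query and key matrices. The first layer computes the query, and both layers are trained together on the cross-entropy. For permutations of length $n$ and at least $n+1$ heads, we prove that under any sufficiently weak norm penalty, every nonzero critical point is a strict saddle or solves the task. The solutions have an exact Kronecker block structure. Gradient flow finds one from any initial distribution with a density, with probability tending to one as the penalty vanishes. From Gaussian initialization of scale $\epsilon$, training has one plateau of length $(T+o(1))/\epsilon$, and we identify the law of $T$. All heads leave this plateau together, and the rest of the task is learned in time $O(\log(1/\epsilon))$. The staircase of $n-1$ long plateaus found in the simplified model therefore does not persist in the unconstrained one.

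## 1 Introduction

An induction circuit finds an earlier occurrence of the latest tokens and copies what followed it [Olsson et al., 2022]. Such circuits appear suddenly, after periods in which the loss hardly moves. A theory of this behavior should explain why gradient descent finds the circuit and how long each plateau lasts.

Varre and Flammarion [2026] introduced a task on which both questions can be posed sharply. The context assigns a response to every permutation of $n$ symbols, and the model must recall the response to a query permutation. In their simplified transformer, $n-1$ heads with separated initial scales of order $\epsilon$ switch on one at a time, on the time scale $1/\epsilon$.

Two of their assumptions supply part of the answer in advance. Assumption A1 restricts $Q^\top K$ to the super-diagonal block pattern of the intended circuit. Assumption A2 replaces the query representation by its value at the solution. They leave the removal of both open, including the question of whether block structure emerges from an arbitrary initialization.

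We remove A1 and A2, together with the separated initialization and the surrogate loss. In exchange, we use two more heads, distinct responses, and an arbitrarily weak norm penalty. The resulting dynamics are qualitatively different. Under A1 and A2, each new position needs a head and a scale that both start near zero, so every plateau is a degenerate saddle. In the unconstrained model, weights that are already large can be reused, and every partial solution has negative curvature.

**Contributions.** We (i) show that all nonzero second-order critical points solve the task and have Kronecker structure, (ii) prove convergence to such a point from random initialization of any scale, and (iii) show that small Gaussian initialization produces exactly one plateau of order $1/\epsilon$, whose length and exit direction we determine.

### 1.1 Related works

**Learning induction heads.** Nichani et al. [2024] and Chen et al. [2024] prove convergence when parts of the network are trained in succession. Musat et al. [2026a] obtain emergence times for three selected parameters. Musat et al. [2026b] construct an invariant manifold of structured weights, and support its attractivity by experiments. Varre et al. [2025] show that partial $n$-gram solutions are nearly stationary. Yüksel et al. [2026] analyze stages in a one-layer regression model from structured initial conditions. We know of no earlier global guarantee for a higher-order induction task with two jointly trained softmax layers, free $Q,K$, and generic initialization.

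**Landscapes of attention.** Kim and Suzuki [2024] exclude spurious minima for a mean-field MLP followed by linear attention. Gabet et al. [2026] prove a strict saddle property for softmax attention on Gaussian mixtures. Petit et al. [2026] treat one layer with infinitely many heads, assuming that the flow converges. Our model has finitely many heads, and each feeds both the queries and the keys of a second softmax.

**Tools.** Perturbing a factorization along an unused direction goes back to Burer and Monteiro [2005] and Haeffele and Vidal [2015]. Kobayashi et al. [2024] relate weight decay in attention to the nuclear norm. Almost-sure avoidance of strict saddles is due to Lee et al. [2016], and our volume estimate adapts the two-trajectory argument of Jin et al. [2017]. The analysis near the origin uses ideas on alignment from Ji and Telgarsky [2019] and Kumar and Haupt [2025].

## 2 Problem Setting

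**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the operator and nuclear norms. On $\mathbb R^n$, let $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$, and let $S$ be the shift with $Se_i=e_{i+1}$ and $Se_n=0$. A critical point is *second-order* if its Hessian is positive semidefinite, and a *strict saddle* otherwise. Unless stated otherwise, constants $c,C>0$ depend only on the dimensions of the task and model.

### 2.1 In-context associative recall task

Fix $n\ge3$, and let $\mathcal P_n$ be the set of permutations of $n$ symbols. The vocabulary $\mathcal S$ consists of these symbols and a response set $\mathcal R$ with $|\mathcal R|\ge n!$. Draw an injection $f:\mathcal P_n\to\mathcal R$ and a query $q\in\mathcal P_n$ uniformly and independently.

The input lists each $\pi\in\mathcal P_n$ followed by $f(\pi)$, in a fixed order ending with $\pi_{\rm last}$, and then lists $q$. The target is $f(q)$. Let $\pi(i)$ be the $i$-th symbol of $\pi$ from the right, and let $E_\pi\in\mathbb R^{|\mathcal S|\times n}$ have columns $e_{\pi(i)}$.

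### 2.2 The unconstrained model

We use the disentangled transformer of Varre and Flammarion [2026]. We keep their first-layer window (A0) and their restriction of second-layer attention to response positions (A3).

**First layer.** Head $h\in\{1,\dots,k\}$ attends to offsets $1,\dots,n$ with weights $a^h=\operatorname{softmax}(w^h)$, where $w^h\in\mathbb R^n$. Concatenating the skip connection with the head outputs gives the following features at the response to $\pi$ and at the last token:

$$\phi_\pi=\big(e_{f(\pi)},\,(E_\pi a^h)_{h=1}^k\big),\qquad \psi=\big(E_qe_1,\,(E_qSa^h+a^h_n\,e_{f(\pi_{\rm last})})_{h=1}^k\big).$$

Both have dimension $D=(k+1)|\mathcal S|$. Put $A=[a^1,\dots,a^k]$ and $\tilde A=[e_1,SA]$.

**Second layer.** The matrices $Q,K\in\mathbb R^{d\times D}$ are arbitrary, with column blocks $Q_g,K_g$ for $0\le g\le k$. We assume $d\ge D$, which includes the square matrices of the original model. The scores are $z_\pi=\psi^\top Q^\top K\phi_\pi$, and the model outputs $f(\pi)$ with probability $\operatorname{softmax}(z)_\pi$.

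### 2.3 The final problem setup

For $\theta=(w,Q,K)$, the population cross-entropy and the training objective are

$$L(\theta)=\mathbb E\log\sum_\pi e^{z_\pi-z_q},\qquad F(\theta)=L(\theta)+\frac\lambda\alpha|\theta|^\alpha,\qquad \alpha\in\{2,4\}.$$

We also write $L=L(A,B)$ with $B=Q^\top K$. This function is convex in $B$, and $L(A,0)=L_0:=\log n!$.

We study the gradient flow $\dot\theta=-\nabla F(\theta)$. The choice $\alpha=2$ is ordinary weight decay. It makes the origin a local minimum, because $L-L_0$ vanishes there to third order. The choice $\alpha=4$ leaves the leading dynamics near the origin unchanged.

## 3 Technical Results

Let $\tilde I$ be the $|\mathcal S|\times|\mathcal S|$ matrix equal to $\Pi$ on the symbol coordinates and zero elsewhere. For $\beta\in\mathbb R^{(k+1)\times k}$, let $\beta\otimes\tilde I$ denote the $D\times D$ matrix with blocks $\beta_{gh}\tilde I$ for $0\le g\le k$ and $1\le h\le k$, and zero blocks for $h=0$.

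**Theorem 3.1 (Landscape).** *Let $k\ge n+1$ and $\alpha\in\{2,4\}$. There are $\lambda_0\in(0,1)$ and $C_0>0$ such that, for $0<\lambda\le\lambda_0$, every second-order critical point $\theta\neq0$ of $F$ has the following properties.*

(a) ***Block structure:*** *$Q^\top K=\beta\otimes\tilde I$ for some $\beta$.*

(b) ***Recall:*** *$F(\theta)<\delta_\lambda:=C_0\lambda\log^2(1/\lambda)$. On every input, the correct response has probability at least $1-\delta_\lambda$.*

We call these points *solutions*. Part (a) derives the shape of the blocks postulated in A1. Part (b) shows that no nonzero circuit matching only part of the query is a local minimum.

**Reduction to positions.** For $M\in\mathbb R^{n\times n}$ and $\sigma\in\mathcal P_n$, define

$$m_\sigma=\sum_i(M_{ii}-M_{i\sigma(i)}),\qquad \Phi(M)=\log\sum_\sigma e^{-m_\sigma},\qquad p_\sigma=e^{-m_\sigma-\Phi(M)}.$$

Then $-\nabla\Phi=G:=I-P$, where $P_{ij}=\sum_{\sigma(i)=j}p_\sigma$ is doubly stochastic. Under (a), the loss is $\Phi(\tilde A\beta A^\top)$, and $m_\sigma$ is the margin against the candidate obtained by permuting the query's positions with $\sigma$.

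**A cross-layer balance law.** A saturated first-layer softmax could hide a descent direction. We control saturation through the identity

$$\sum_{i=1}^n\frac{-w_i^h}{a_i^h}=n|Q_h|^2+n|K_h|^2+\langle Q_0,Q_h\rangle, \tag{1}$$

which holds at the points of Theorem 3.1. It is a stationary counterpart of the conservation law of Varre and Flammarion [2026], and needs no symmetry among the offsets.

**Why partial solutions are unstable.** With $n+1$ heads, some linear combination of the attention vectors vanishes. Perturbing along it shows that errors can come only from *ties*, meaning positions that queries and keys both fail to distinguish. Suppose the first tied position is $i\ge2$. Because of the shift $S$, the weight at offset $i-1$ separates position $i$ on the query side. The weight at offset $i$ separates it on the key side. Moving both lowers the loss at second order. The skip connection handles the remaining cases.

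**Arbitrary initialization.** The only other possible limit of a generic trajectory is the origin, and a weak penalty rarely leads there.

**Theorem 3.2 (Global convergence).** *In the setting of Theorem 3.1:*

(a) *From Lebesgue-almost every initial point, gradient flow converges to a solution or to the origin.*

(b) *If $d\ge2D$ and $\theta(0)$ has any fixed distribution with a density, the probability of converging to a solution tends to one as $\lambda\to0$.*

**The first jump.** Let $\theta(0)=\epsilon\vartheta$, where $\vartheta$ has independent centered Gaussian entries, of variance $1$ in $w$ and $1/d$ in $Q,K$. Let $t_r$ be the first time at which $|\theta|=r$. Let $\bar e$ and $\bar c=(\bar c_0,\dots,\bar c_k)$ be the unit vectors along $\Pi e_1$ and $(1,-\frac1n,\dots,-\frac1n)$. Set

$$\kappa=\sqrt{\frac{1+k/n^2}{n^3(n-1)}}.$$

**Theorem 3.3 (First jump).** *Let $k\ge1$, $\alpha=4$ and $0\le\lambda\le1$. There are a constant $r_0>0$, a random time $T\in(0,\infty)$ and a random unit vector $\theta_*$, none depending on $\lambda$, with the following properties.*

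(a) ***Plateau length:*** *Almost surely, as $\epsilon\to0$, we have $\theta(s/\epsilon)\to0$ for $s<T$ and $\epsilon t_r\to T$ for $0<r\le r_0$. The time $T$ is the blow-up time of the cubic system (12). As $d\to\infty$, it converges in law to*

$$\frac1\kappa\int_0^\infty\frac{du}{\sqrt{(u^2+\chi_k^2)(u^2+2n-2)}},$$

*where $\chi_k^2$ is a chi-squared variable with $k$ degrees of freedom.*

(b) ***Simultaneous activation:*** *Almost surely, $\limsup_{\epsilon\to0}|\theta(t_r)/r-\theta_*|\le C\sqrt r$ for $0<r\le r_0$. The components of $\sqrt3\,\theta_*$ are*

$$w^h=v_h\bar e,\qquad Q_g=\bar c_g\Omega,\qquad K_0=0,\qquad K_h=v_h\Omega.$$

*Here $v$ and $\Omega$ are independent and uniform on the unit spheres of $\mathbb R^k$ and $\{\Omega\in\mathbb R^{d\times|\mathcal S|}:\Omega\tilde I=\Omega\}$.*

Thus every head leaves the plateau at the same time, moving toward or away from offset $1$ with equal probability. The block scales of $Q^\top K$ form the dense rank-one pattern $\bar cv^\top$. The super-diagonal pattern of A1 already fails at the first jump, even when $\lambda=0$.

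### 3.1 A complete picture of the dynamics

**Theorem 3.4 (One long plateau).** *Let $k\ge n+1$, $\alpha=4$ and $0<\lambda\le\lambda_0$, with the initialization above. There is a constant $C_\lambda$, independent of $\epsilon$, such that with probability tending to one as $\epsilon\to0$,*

$$L(\theta(t))<\delta_\lambda\qquad\text{for all }t\ge t_{r_0}+C_\lambda\log(1/\epsilon).$$

*For sufficiently small $\lambda$, the same holds if no penalty is used until time $\lceil t_{r_0}\rceil$ and ordinary weight decay is used afterwards.*

In the rescaled time $s=\epsilon t$, the loss therefore makes a single step, from $\log n!$ to below $\delta_\lambda$, at $s=T$. Later stages may occur, as in the experiments of Varre and Flammarion [2026]. Their total duration is logarithmic in $1/\epsilon$.

*Sketch of proof.* The first plateau compresses volume by at most a power of $\epsilon$. After it, every critical point above the target level is a strict saddle. The points that stay near such a saddle for time $t$ have volume $O(e^{-ct})$. A uniform bound on trajectory length limits the number of times this estimate must be applied.

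### 3.2 Limitations and conclusion

**Limitations.** The first layer is positional, the values are fixed, and we use population gradient flow. Distinct responses give convexity in $B$; the original task also allows repeated responses, which we do not cover. Theorems 3.1, 3.2 and 3.4 require $\lambda>0$ and $k\ge n+1$. Their constants are not explicit. We do not claim that the final heads each attend to a single offset.

**Conclusion.** Gradient flow learns the recall circuit and the shape of its query–key blocks without either being built into the model. Small initialization delays the first association by a time of order $1/\epsilon$, and delays all later ones by at most order $\log(1/\epsilon)$.

## References

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

S. Burer and R. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Mathematical Programming*, 2005.

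S. Chen, H. Sheen, T. Wang, and Z. Yang. Unveiling induction heads: Provable training dynamics and feature learning in transformers. *NeurIPS*, 2024.

S. Gabet, E. Boursier, and C. Boyer. Softmax attention on Gaussian mixtures: Linear when it can, selective when it must. arXiv:2610.11798, 2026.

B. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540, 2015.

Z. Ji and M. Telgarsky. Gradient descent aligns the layers of deep linear networks. *ICLR*, 2019.

C. Jin, R. Ge, P. Netrapalli, S. Kakade, and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

J. Kim and T. Suzuki. Transformers learn nonlinear features in context: Nonconvex mean-field dynamics on the attention landscape. arXiv:2402.01258, 2024.

S. Kobayashi, Y. Akram, and J. von Oswald. Weight decay induces low-rank attention layers. *NeurIPS*, 2024.

A. Kumar and J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. *TMLR*, 2025.

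K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 1998.

J. Lee, M. Simchowitz, M. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

T. Musat, T. Pimentel, L. Noci, A. Stolfo, M. Sachan, and T. Hofmann. On the emergence of induction heads for in-context learning. arXiv:2511.01033, 2026a.

T. Musat, T. Pimentel, N. Zucchet, and T. Hofmann. Invariant learning dynamics of transformers in inductive reasoning tasks. arXiv:2607.11875, 2026b.

E. Nichani, A. Damian, and J. Lee. How transformers learn causal structure with gradient descent. *ICML*, 2024.

C. Olsson et al. In-context learning and induction heads. arXiv:2209.11895, 2022.

R. Petit, C. Poon, and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.

A. Varre and N. Flammarion. Incremental learning in transformers for in-context associative recall. *NeurIPS*, 2026.

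A. Varre, G. Yüce, and N. Flammarion. Learning in-context n-grams with transformers: Sub-n-grams are near-stationary points. *ICML*, 2025.

O. K. Yüksel, R. Alvarez Lucendo, and N. Flammarion. Incremental learning of sparse attention patterns in transformers. *ICML*, 2026.

## A Proofs of Main Results

### A.1 Proof of Theorem 3.1

Let $\theta\ne0$ be second-order critical. Put $\nu=\lambda|\theta|^{\alpha-2}$ and $\mu=(n-1)\nu$, so that $\nabla L=-\nu\theta$.

**Step 1: block structure.** Let $\Xi=-\nabla_BL$. Criticality gives $\nu Q=K\Xi^\top$ and $\nu K=Q\Xi$. Hence $QQ^\top=KK^\top$, and

$$Q^\top Q=(BB^\top)^{1/2},\qquad K^\top K=(B^\top B)^{1/2},\qquad \langle\Xi,B\rangle=\nu\|B\|_*. \tag{2}$$

If $B=0$, then $Q=K=0$ and $\nu w=-\nabla_wL=0$. So $B\neq0$.

All $\phi_\pi$ have the same coordinate sum, so $\Xi\mathbf 1=0$. The common column space of $Q$ and $K$ thus has dimension less than $D\le d$. Choose a unit vector $\chi$ orthogonal to it. For unit $g,h\in\mathbb R^D$, replacing $(Q,K)$ by $(Q+t\chi g^\top,K+t\chi h^\top)$ changes $F$ by $t^2(\nu-g^\top\Xi h)+O(t^4)$. Therefore $\|\Xi\|_{\rm op}\le\nu$.

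This bound and the last identity in (2) are the optimality conditions for the convex problem

$$\min_{B'}\ L(A,B')+\nu\|B'\|_*. \tag{3}$$

They also force each singular pair of $B$ with nonzero singular value to be a singular pair of $\Xi$ with value $\nu$. So the row and column spaces of any minimizer lie in those of its gradient.

Let $B^\circ$ minimize (3) among matrices of the form $\beta\otimes\tilde I$. By Lemma B.1, its optimality conditions are the same two conditions, so it solves (3). Log-sum-exp is strictly convex modulo constants. Hence $B$ and $B^\circ$ give the same score differences on every input, and have the same $\Xi$.

By Lemma B.1, the column and row spaces of $B-B^\circ$ then lie in the ranges of $\tilde A^\top\Pi\otimes\tilde I$ and $A^\top\Pi\otimes\tilde I$, respectively. The centered permutation matrices span all $n\times n$ matrices with zero row and column sums, and so do their differences. Thus the projections of the vectors $\psi$ span the first range, and those of $\phi_\pi-\phi_{\pi'}$ span the second. These projections do not depend on $f$. Since $\psi^\top(B-B^\circ)(\phi_\pi-\phi_{\pi'})=0$ for all $q,\pi,\pi'$, we obtain $B=B^\circ$. This proves (a).

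**Step 2: the balance law.** Use the singular value decomposition to write $\beta=UV^\top$, with $U^\top U=V^\top V$ invertible. Subscripts on $U,V,X,Y$ denote rows, and $U'$ is $U$ without its row $U_0$. Set

$$b=|U|^2=|V|^2>0,\qquad X=\tilde AU,\qquad Y=AV,\qquad M=XY^\top.$$

By (2), $Q$ and $K$ are the images of $U^\top\otimes\tilde I$ and $[0,V^\top]\otimes\tilde I$ under a common linear isometry. Keeping this isometry fixed, we may vary $w,U,V$ freely. Then $L=\Phi(M)$ and $|\theta|^2=|w|^2+(n-1)(|U|^2+|V|^2)$.

Let $\Gamma=-\nabla_A\Phi=G^\top XV^\top+S^\top GYU'^\top$, with columns $\Gamma^h$. Criticality reads

$$\mu U=\tilde A^\top GY,\qquad \mu V=A^\top G^\top X,\qquad \nu w_i^h=a_i^h\big(\Gamma_i^h-\langle a^h,\Gamma^h\rangle\big). \tag{4}$$

Comparison with $B'=0$ in (3) gives $p_{\rm id}\ge1/n!$. Since $m_\sigma\le\log(1/p_\sigma)$, the mean margin satisfies

$$\tau:=\sum_\sigma p_\sigma m_\sigma=\langle G,M\rangle=\mu b\le\log n!. \tag{5}$$

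Using (4) and $S\mathbf 1=\mathbf 1-e_1$, we find

$$\langle\mathbf 1,w^h\rangle=0,\qquad\langle a^h,\Gamma^h\rangle=\mu(|U_h|^2+|V_h|^2),\qquad \langle\mathbf 1,\Gamma^h\rangle=-\mu\langle U_0,U_h\rangle.$$

Dividing the last equation of (4) by $a_i^h$ and summing over $i$ proves (1).

Fix a head and omit its index. Let $\omega=-\min_iw_i\ge0$ and $Z=\sum_ie^{w_i}\ge n$, so that $|w_i|\le(n-1)\omega$. The left side of (1) equals $Z\sum_i(-w_i)(e^{-w_i}-1)$, a sum of nonnegative terms. Consequently

$$\omega^2\le Z\omega(e^\omega-1)=\frac{\omega(1-e^{-\omega})}{\min_ia_i}\le Cb.$$

Treating $\omega\le1$ and $\omega>1$ separately gives $(1+\omega)/\min_ia_i\le C(1+b)$. Let $\varrho$ be the maximum of $\sqrt{1+\omega}/\min_ia_i$ over the heads. With (4), we obtain

$$|\theta|^2\le Cb,\qquad|\Gamma|\le C\nu(1+b),\qquad\varrho\le C(1+b),\qquad\varrho=o(b)\ \text{ as }b\to\infty. \tag{6}$$

The last bound holds because a head contributes a bounded amount to $\varrho$ when $\omega$ is bounded, and at most $C(1+b)/\sqrt{1+\omega}$ in any case.

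**Step 3: a spare head.** Consider a line $(A+t\dot A,U+t\dot U,V+t\dot V)$ with $\mathbf 1^\top\dot A=0$, realized by $w^h(t)=\Pi\log a^h(t)$. At $t=0$,

$$(w^h)'=\Pi(\dot a^h/a^h),\qquad\langle w^h,(w^h)''\rangle=-\sum_iw_i^h(\dot a_i^h/a_i^h)^2.$$

The second derivative of the penalty is at most $3\nu|\theta'|^2+\nu\langle w,w''\rangle$. Second-order criticality therefore implies

$$\frac{d^2\Phi}{dt^2}\Big|_{t=0}\ge-C\nu\big(|\dot U|^2+|\dot V|^2+\varrho^2|\dot A|^2\big). \tag{7}$$

Since $k>n$, there is a unit vector $\zeta$ with $A\zeta=0$. By (4), $V^\top\zeta=U'^\top\zeta=0$. Take $\dot A=u\zeta^\top$ with $u\perp\mathbf 1$, together with $\dot U_0=0$, $\dot U'=\zeta g^\top$ and $\dot V=\zeta h^\top$. Then, exactly,

$$X(t)=X+t^2Su\,g^\top,\qquad Y(t)=Y+t^2uh^\top.$$

The left side of (7) is $-2\big((Su)^\top GYg+u^\top G^\top Xh\big)$. The columns of $GY$ and $G^\top X$ sum to zero, and $S$ maps $\mathbf 1^\perp$ onto $\operatorname{span}(e_2,\dots,e_n)$. Optimizing over $|u|=1$ and $|g|,|h|\le\varrho$ gives

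$$|GY|+|G^\top X|\le C\eta,\qquad\eta:=\nu\varrho.$$

Put $d_{ij}=|X_i-X_j|+|Y_i-Y_j|$. Lemma C.1, applied to $P$ and $P^\top$, yields

$$P_{ij}d_{ij}\le C\eta. \tag{8}$$

**Step 4: ties.** Suppose the bound on $F$ in (b) fails for all choices of $\lambda_0$ and $C_0$. Then there is a sequence of points as above with $\lambda\to0$ and $F/(\lambda\log^2(1/\lambda))\to\infty$. We pass to subsequences freely, and constants may now depend on the sequence.

We have $\nu\to0$. For $\alpha=2$ this is immediate, and for $\alpha=4$ it follows from $\nu^2=\lambda\nu|\theta|^2\le C\lambda$. We may assume that $b$ is bounded or tends to infinity. In both cases, (5) and (6) give $\eta\to0$.

We may also assume that each ratio $d_{ij}/\eta$ is bounded or tends to infinity. Call $i,j$ *tied* in the first case. This is an equivalence relation. Let $\mathcal T$ be the group of permutations preserving each class.

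For $\sigma\in\mathcal T$, write $m_\sigma=\sum_i\langle X_i,Y_i-Y_{\sigma(i)}\rangle$. On each class, we can subtract a fixed one of its rows from all the $X_i$ without changing the sum. Thus $m_\sigma=O(\eta^2)$.

For $\sigma\notin\mathcal T$, (8) gives $p_\sigma\to0$, and hence $m_\sigma\to+\infty$ because $p_{\rm id}\ge1/n!$. So $p$ tends to the uniform law on $\mathcal T$. Accordingly, $G\to G_0$, the orthogonal projector onto vectors that sum to zero on each class.

**Step 5: $b$ is unbounded.** Suppose $b$ is bounded. Then $\eta=O(\nu)$ and all margins are bounded, so all positions are tied. By (5), $b=O(\nu)$. For $\alpha=4$ we have $\nu=O(\lambda b)$, which is a contradiction.

For $\alpha=2$, consider $H(s,t)=F((1+t)w,e^sQ,e^sK)$ at $(0,0)$. Let primes denote $t$-derivatives of the margins. We have

$$m_\sigma=O(\sqrt b\,\nu),\qquad m_\sigma'=O(b|w|),\qquad m_\sigma''=O(b|w|^2).$$

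Using $H_s=H_t=0$, direct differentiation gives

$$\begin{aligned}
H_{ss}&=4\operatorname{Var}_p(m)=O(b\nu^2),\\
H_{tt}&=-\mathbb E_pm''+\operatorname{Var}_p(m')+\nu|w|^2=O(\nu|w|^2),\\
H_{st}&=-2\nu|w|^2+2\operatorname{Cov}_p(m,m')=-2\nu|w|^2+O(b^{3/2}\nu|w|).
\end{aligned}$$

The inequality $H_{st}^2\le H_{ss}H_{tt}$ forces $|w|=O(\sqrt{b\nu})$. However, $\mu V=(\Pi A)^\top G^\top X$ gives $\sqrt b=O(|\Pi A|)=O(|w|)$. This contradicts $\nu\to0$. Hence $b\to\infty$.

**Step 6: $\nu$ is exponentially small in $b$.** Put $\hat U=U/\sqrt b$ and $\hat V=V/\sqrt b$, and assume that $\xi=(A,\hat U,\hat V)$ converges to $\xi_\infty$. We have $m_\sigma=b\,\hat m_\sigma(\xi)$ for fixed polynomials $\hat m_\sigma$. By (4) and (6),

$$b\sum_\sigma p_\sigma\nabla\hat m_\sigma(\xi)=(\Gamma,\tau\hat U,\tau\hat V)=O(\tau). \tag{9}$$

Let $\mathcal Z=\{\sigma:\hat m_\sigma(\xi_\infty)=0\}$. By Step 4, $\mathcal T\subseteq\mathcal Z$, and $m_\sigma\ge cb$ outside $\mathcal Z$.

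Let $\tau_0$ and $\tau_1$ be the sums of $p_\sigma m_\sigma$ over $\mathcal Z\setminus\mathcal T$ and over the complement of $\mathcal Z$. All their terms are eventually positive. By (5) and (6), $\eta=o(\tau)$, so each margin in $\mathcal T$ is $o(\tau)$. Thus $\tau_0+\tau_1=(1+o(1))\tau$.

Lemma C.2 provides vectors $\delta\to0$ such that, for $\sigma\in\mathcal Z$,

$$\langle\nabla\hat m_\sigma(\xi),\delta\rangle=\gamma_\sigma\hat m_\sigma(\xi),\qquad1\le\gamma_\sigma\le C.$$

Outside $\mathcal Z$, this inner product is $o(\hat m_\sigma(\xi))$. Pairing (9) with $\delta$ gives $\tau_0\le o(\tau)+o(\tau_1)=o(\tau)$. It follows that

$$0<\tau=(1+o(1))\tau_1\le Cbe^{-cb},\qquad\text{and so}\qquad\nu\le Ce^{-cb}. \tag{10}$$

In particular, $\mathcal Z\ne\mathcal P_n$. Any $\sigma\in\mathcal Z\setminus\mathcal T$ would have $1\le m_\sigma=o(b)$, and would contribute at least $e^{-o(b)}$ to $\tau_0$. This contradicts (10), so $\mathcal Z=\mathcal T$.

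**Step 7: there are no ties.** Apply (7) with $\dot V=0$ and $\dot U=\sqrt b\,W$, where $W$ and $\dot A$ are fixed. The derivatives $\dot X,\dot Y,\ddot X$ are $O(\sqrt b)$, and $\ddot Y=0$. We have

$$\frac{d^2\Phi}{dt^2}=-2\langle G,\dot X\dot Y^\top\rangle-\langle GY,\ddot X\rangle+\operatorname{Var}_p(\dot m),$$

$$\dot m_\sigma=\sum_i\langle\dot X_i,Y_i-Y_{\sigma(i)}\rangle+\sum_i\langle\dot Y_{\sigma(i)},X_{\sigma(i)}-X_i\rangle.$$

By (8), the variance is at most $Cb\sum_{ij}P_{ij}d_{ij}^2=O(b^{3/2}\eta)$. By (6) and (10), the variance, the term $\langle GY,\ddot X\rangle$ and the right side of (7) all tend to zero.

For the rest of this step, let $A,\hat U,\hat V$ denote their limits. Dividing by $b$, we obtain

$$\big\langle G_0\dot A\hat V,\ \tilde AW+S\dot A\hat U'\big\rangle\le0\qquad\text{for all }W\text{ and all }\dot A\text{ with }\mathbf 1^\top\dot A=0. \tag{11}$$

The coefficient of $W$ must vanish. Since $\hat V\ne0$ and $G_0\mathbf 1=0$, this gives $G_0\tilde A=0$. That is, $G_0e_1=0$ and $G_0SA=0$. Position $1$ is therefore alone in its class, and $G_0S\Pi=G_0S$.

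Suppose a nontrivial class exists, and let $i\ge2$ be the smallest position in any such class. Then $G_0e_{i-1}=0$ and $(G_0)_{ii}>0$. Insert $W=0$ and $\dot A=\Pi(te_{i-1}g^\top+e_ih^\top)$ in (11). The left side is affine in $t$, with slope $(G_0)_{ii}\,g^\top\hat U'\hat V^\top h$. Since $t,g,h$ are arbitrary, $\hat U'\hat V^\top=0$.

Only the first row of $\lim M/b$ can then be nonzero. Every permutation fixing $1$ belongs to $\mathcal Z=\mathcal T$, so $\{2,\dots,n\}$ is one class. Hence rows $2,\dots,n$ of $A\hat V$ coincide. Also, $G_0SA=0$ says that rows $1,\dots,n-1$ of $A$ coincide. As $n\ge3$, all rows of $A\hat V$ coincide. This gives $\mathcal Z=\mathcal P_n$, a contradiction.

**Step 8: conclusion.** We have shown that $\mathcal Z=\mathcal T=\{\rm id\}$. By (5), $cb(1-p_{\rm id})\le\mu b$, so $L=-\log p_{\rm id}=O(\nu)$. Eventually $\nu\ge\lambda$, so (10) gives $b=O(\log(1/\lambda))$. Therefore

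$$F=O(\nu b)=O(\lambda b^2)=O(\lambda\log^2(1/\lambda)),$$

contrary to the choice of the sequence. Finally, by Lemma B.1, the correct response has probability $p_{\rm id}=e^{-L}$ on every input. ∎

### A.2 Proof of Theorem 3.2

**Part (a).** The objective is analytic and coercive, so every trajectory converges to a critical point by Fact C.4. Cover the strict saddles by countably many open balls on whose closures the Hessian has a negative eigenvalue. A trajectory converging to a strict saddle lies, at some integer time, in a null set given by Lemma C.3 for one of these balls. Preimages of null sets under the flow are null. Theorem 3.1 now gives (a).

**Part (b).** It suffices to prove that, for almost every initial point, the *unpenalized* flow reaches $L<L_0$. By continuity in $\lambda$, the penalized flow from such a point reaches $F<L_0=F(0)$ for all small $\lambda$. It then cannot converge to the origin, and (b) follows from (a) by dominated convergence.

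Consider an unpenalized trajectory with $L\ge L_0$ at all times. For $W=[Q,K]$, the flow equations and convexity in $B$ give

$$\dot W=W\begin{pmatrix}0&\Xi\\\Xi^\top&0\end{pmatrix},\qquad\frac d{dt}|W|^2=4\langle\Xi,B\rangle\le-4(L-L_0).$$

The block matrix is traceless, so $\det W^\top W$ is constant. It is positive for almost every initial point because $d\ge2D$. Moreover, $L-L_0$ is nonincreasing and integrable, so $t(L(t)-L_0)\to0$.

Use $(A,W)$ as coordinates. The equation

$$\dot a^h=-\big(\operatorname{diag}(a^h)-a^ha^{h\top}\big)^2\nabla_{a^h}L$$

extends smoothly to the affine hull of the simplex. For some integer $R$, the trajectory stays in the compact set

$$\mathcal K_R=\{\text{each }a^h\text{ lies in the closed simplex},\ |W|\le R,\ \det W^\top W\ge1/R,\ L\ge L_0\}.$$

We check that every equilibrium in $\mathcal K_R$ is linearly unstable. There $Q$ has full column rank, so $\Xi=0$. Thus $B$ minimizes $L(A,\cdot)$, and so does $0$ because $L\ge L_0$. Attention in the second layer is therefore uniform. Lemma B.1 gives $\tilde A^\top\Pi A=0$, and in particular $a_1^h=1/n$ for all $h$.

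Choose $\zeta\ne0$ with $A\zeta=0$, and a head $h$ with $\zeta_h\ne0$. Replace $a^h$ by $a^h+t(e_1-a^h)$, which stays in the same open face for small $t$. Replace $B$ by $B+s(e_0\zeta^\top)\otimes\tilde I$, where $e_0$ selects the skip block; this is possible by varying $K$ linearly. The second change affects the scores only through the product $st$. At $s=t=0$,

$$\partial_s^2L=0,\qquad\partial_s\partial_tL=-\zeta_h\,e_1^\top\Pi(e_1-a^h)=-\zeta_h(1-1/n)\ne0.$$

So the Hessian along this product of faces is indefinite. That product is invariant, and the flow on it is gradient flow in the logits of the supports. The linearization thus has a positive eigenvalue, and Lemma C.3 applies to $\mathcal K_R$.

Let $\Lambda$ bound the absolute divergence on $\mathcal K_R$. Choose $J$ with $c(J-1)>\Lambda$, where $c$ is from Lemma C.3. By Cauchy–Schwarz, the length of the trajectory on $[j,Jj]$ is at most $C\sqrt{Jj(L(j)-L_0)}$, which tends to zero. By Lemma C.3 and Liouville's formula, the initial point lies, for every large integer $j$, in a set of measure at most $Ce^{\Lambda j-c(J-1)j}$. Such points form a null set. Since softmax is a submersion, they also form a null set in the coordinates $\theta$. ∎

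### A.3 Proof of Theorem 3.3

Use the coordinates $(x,Z,y,\theta^\perp)$ and the cubic form $\Psi=\kappa x^\top Zy$ of Lemma B.2. Write $\rho$ for the norm of the current parameter.

**The cubic flow.** The ascent flow of $\Psi$ from $\vartheta$ keeps $\theta^\perp$ fixed and satisfies

$$x'=\kappa Zy,\qquad Z'=\kappa xy^\top,\qquad y'=\kappa Z^\top x. \tag{12}$$

It preserves volume, and $(\rho^2)'=6\Psi$.

Consider the points of a centered ball whose orbits never reach $\Psi>0$. They form a forward-invariant set of finite volume. The integral of $\Psi$ over this set is unchanged by the flow, while $\Psi$ strictly increases off the null set $\{\nabla\Psi=0\}$. So the set is null, and almost surely $\Psi$ becomes positive.

The ratio $N=\Psi/\rho^3$ is nondecreasing, and $\rho'=3N\rho^2$. Hence the orbit blows up at a finite time $T$. Once $\Psi>0$, the remaining time is at most $1/(3N\rho)$.

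**Alignment.** Suppose $\Psi>0$ and

$$|Z^\top Z-yy^\top|+|ZZ^\top-xx^\top|+|\theta^\perp|^2\le\eta^2,\qquad\eta\le c\rho, \tag{13}$$

with $c$ small. Let $\hat x=x/|x|$ and $\hat y=y/|y|$. Taking traces shows that $|x|$, $|y|$ and $|Z|$ equal $\rho/\sqrt3+O(\eta)$. Projecting orthogonally to $x$ and to $y$ then gives

$$Z=(\rho/\sqrt3)\,\hat x\hat y^\top+O(\eta).$$

Under (12), $\hat x$ and $\hat y$ therefore move at speed $O(\eta)$.

The left side of (13) is conserved by (12); call it $\eta_0^2$. Since $T<\infty$, the directions $\hat x,\hat y$ converge to limits $\Omega,v$. The normalized orbit converges to $\theta_*$, and $N\to N_*:=\kappa/3^{3/2}$. Both (12) and the Gaussian law are invariant under $(x,Z,y)\mapsto(O_1x,O_1ZO_2^\top,O_2y)$ for orthogonal $O_1,O_2$. So $\Omega$ and $v$ are independent and uniform.

**The true flow.** By Lemma B.2, $\theta(s/\epsilon)/\epsilon$ converges to the cubic orbit uniformly on $[0,s_1]$, for each $s_1<T$. Take $s_1$ so close to $T$ that the cubic orbit has $N>\frac34N_*$ and norm $\rho_1\gg\eta_0$ there.

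For the true flow, set $N=(L_0-F)/\rho^3$. Lemma B.2 and the inequality $-\dot F\ge\dot\rho^2$ give

$$\dot\rho=3N\rho^2+O(\rho^3),\qquad\dot N\ge\frac{\dot\rho(\dot\rho-3N\rho^2)}{\rho^3}\ge-C|\dot\rho|.$$

For a small constant $r_0$, it follows that $N\ge N_*/2$, $\Psi>0$ and $\dot\rho\ge N_*\rho^2$ throughout $[s_1/\epsilon,t_{r_0}]$. Thus

$$0\le\epsilon t_r-s_1\le\frac{1+o(1)}{N_*\rho_1}.$$

Letting $s_1\uparrow T$ proves $\epsilon t_r\to T$. We also obtain, almost surely for all small $\epsilon$,

$$F(\theta(t_{r_0}))\le L_0-\tfrac12N_*r_0^3,\qquad\int_0^{t_{r_0}}\rho\,dt\le\frac2{N_*}\log\frac1\epsilon. \tag{14}$$

On $[s_1/\epsilon,t_r]$, the two matrix differences in (13) change at speed $O(\rho^4)$, and $\theta^\perp$ changes at speed $O(\rho^3)$. Since $dt\le d\rho/(N_*\rho^2)$, condition (13) holds with $\eta=C(\epsilon\eta_0+\rho^{3/2})$. The directions $\hat x,\hat y$ move at speed $O(\eta)$, for a total distance $O(\eta_0/\rho_1+\sqrt r)$. Letting $\epsilon\to0$ and then $s_1\uparrow T$ proves (b).

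**Large $d$.** The time $T$ depends only on $y(0)$ and the Gram matrix of $[x(0),Z(0)]$. We may replace $[x(0),Z(0)]$ by the square root of that matrix, which tends in probability to $\sqrt{n-1}\,I_{k+1}$. By continuous dependence and the bound on the remaining time, $T$ is continuous at every point whose orbit reaches $\Psi>0$.

At the limiting initial condition, $y$ keeps its direction. In the time variable $d\varsigma=\kappa|y|\,ds$, system (12) gives

$$x^\top Z\hat y=(n-1)\sinh2\varsigma,\qquad|y|^2=|y(0)|^2+(2n-2)\sinh^2\varsigma.$$

Hence $T=\kappa^{-1}\int_0^\infty d\varsigma/|y|$. The substitution $u=\sqrt{2n-2}\,\sinh\varsigma$ gives the stated formula. ∎

### A.4 Proof of Theorem 3.4

Let $\mathcal K=\{\delta_\lambda\le F\le L_0-\frac14N_*r_0^3\}$. This set is compact and excludes the origin. By Theorem 3.1, all its critical points are strict saddles. Take $r,c$ from Lemma C.3. By Fact C.4, there is an integer $i_0$ such that every trajectory segment in $\mathcal K$ has length less than $i_0r$. Let $\Lambda$ bound the Laplacian $|\Delta F|$ on $\{F\le L_0\}$. These constants depend on $\lambda$ but not on $\epsilon$.

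Put $\ell=\log(1/\epsilon)$. For integers $1\le j\le\epsilon^{-2}$, let $\mathcal E_j$ be the event that $\lceil t_{r_0}\rceil=j$ and (14) holds. The probability of their union tends to one.

The initial density is at most $e^{C\ell}$. Near the origin, $|\Delta F|\le C\rho$ by Lemma B.2. Liouville's formula and (14) therefore show that the law of $\theta(j+t)$, restricted to $\mathcal E_j$, has density at most $e^{C_1\ell+\Lambda t}$ for some constant $C_1$.

Choose $J$ with $c(J-1)\ge C_1+\Lambda+3$. Suppose that $\mathcal E_j$ holds and that $F\ge\delta_\lambda$ at time $j+J^{i_0}\ell$. The trajectory has then been in $\mathcal K$ since time $j$. On one of the intervals

$$[j+J^i\ell,\ j+J^{i+1}\ell],\qquad0\le i<i_0,$$

it travels a distance less than $r$. By Lemma C.3 and a union bound over $i$ and $j$, this has probability at most

$$\epsilon^{-2}\sum_{i<i_0}C\exp\big(C_1\ell+\Lambda J^i\ell-c(J-1)J^i\ell\big)\le Ci_0\epsilon.$$

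Since $F$ is nonincreasing and $L\le F$, the first claim follows with $C_\lambda=J^{i_0}+1$.

For delayed weight decay, apply (14) with $\lambda=0$. Up to time $j$ we have $|\theta|\le r_0+\sqrt{L_0}$. So for small $\lambda$, the penalized objective at time $j$ is at most $L_0-\frac14N_*r_0^3$. On $\mathcal E_j$, the evolution is a fixed composition of two flows, and the same density bound and argument apply. ∎

## B Computations of the derivatives

**Lemma B.1.** *Let $B=\beta\otimes\tilde I$ and $M=\tilde A\beta A^\top$. On every input, the attention weight of $\pi$ is $p_\sigma$ with $\sigma=\pi^{-1}\circ q$. Moreover,*

$$L(A,B)=\Phi(M),\qquad-\nabla_BL(A,B)=\frac1{n-1}(\tilde A^\top GA)\otimes\tilde I.$$

*Proof.* We have $z_\pi=\sum_{ij}M_{ij}\big(\mathbb 1\{q(i)=\pi(j)\}-\frac1n\big)$, so $z_q-z_\pi=m_\sigma$. This gives the attention weights and the loss.

Next, $-\nabla_BL=\mathbb E[\psi(\phi_q-\phi_\pi)^\top]$, where $\pi=q\circ\sigma^{-1}$ and $\sigma\sim p$ is independent of $(q,f)$. Given $f$, both $q$ and $\pi$ are uniform, so the response part of $\psi$ contributes zero. Given $(q,\pi)$, both $f(q)$ and $f(\pi)$ are uniform, so the key's skip block contributes zero as well.

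Let $\tilde a^g$ be column $g$ of $\tilde A$. Since $\mathbb E_\sigma E_\pi=E_qP$, block $(g,h)$ equals $\mathbb E_q[E_q\tilde a^g(Ga^h)^\top E_q^\top]$. This matrix is supported on the symbols, commutes with their permutations, annihilates $\mathbf 1$, and has trace $\tilde a^{g\top}Ga^h$. It is therefore the stated multiple of $\tilde I$. ∎

**Lemma B.2.** *Let $x=\sum_g\bar c_gQ_g\tilde I$, and let $Z$ have columns $K_h\tilde I$ for $1\le h\le k$, all viewed as vectors in $\mathbb R^{d(n-1)}$. Let $y_h=\langle w^h,\bar e\rangle$. These are orthonormal coordinates on a subspace; denote the complementary component by $\theta^\perp$. For $\alpha=4$ and $0\le\lambda\le1$,*

$$F(\theta)=L_0-\kappa\,x^\top Zy+O(|\theta|^4).$$

*The remainder has gradient $O(|\theta|^3)$ and Hessian $O(|\theta|^2)$.*

*Proof.* At $B=0$ we have $G=\Pi$, so Lemma B.1 gives

$$L=L_0-\frac1{n-1}\sum_{g,h}(\tilde A^\top\Pi A)_{gh}\langle Q_g\tilde I,K_h\tilde I\rangle+O(|B|^2).$$

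Now $a^h=\frac1n\mathbf 1+\frac1n\Pi w^h+O(|w|^2)$ and $S\mathbf 1=\mathbf 1-e_1$. Hence $(\tilde A^\top\Pi A)_{gh}=(n-1)\kappa\,\bar c_gy_h+O(|w|^2)$. The derivative bounds follow from analyticity. ∎

## C Technical Lemmas

**Lemma C.1.** *If $P$ is doubly stochastic and $x\in\mathbb R^n$, then $P_{ij}|x_i-x_j|\le2\|(I-P)x\|_1$ for all $i,j$.*

*Proof.* Fix $i,j$ with $x_i\ne x_j$, and let $\bar x$ be their midpoint. Put $g(t)=(t-\bar x)_+$ and $g'(t)=\mathbb 1\{t>\bar x\}$. Double stochasticity gives

$$\sum_{u,v}P_{uv}\big[g(x_v)-g(x_u)-g'(x_u)(x_v-x_u)\big]=\sum_ug'(x_u)\big((I-P)x\big)_u.$$

Every bracket is nonnegative by convexity. The bracket for $(i,j)$ equals $|x_i-x_j|/2$. ∎

The next lemma is a simultaneous version of the Bochnak–Łojasiewicz inequality.

**Lemma C.2.** *Let $f_1,\dots,f_N$ be real polynomials vanishing at $\xi_\infty$. There is $\varepsilon>0$ such that, whenever $|\xi-\xi_\infty|<\varepsilon$, some vector $\delta$ and numbers $\gamma_j\in[1,1/\varepsilon]$ satisfy*

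$$|\delta|\le|\xi-\xi_\infty|/\varepsilon,\qquad\langle\nabla f_j(\xi),\delta\rangle=\gamma_jf_j(\xi)\quad\text{for all }j.$$

*Proof.* Take $\xi_\infty=0$. By the Tarski–Seidenberg theorem, the pairs $(\xi,\varepsilon)$ with $\varepsilon>0$ for which no such $\delta,\gamma_j$ exist form a semialgebraic set. If the lemma fails, $(0,0)$ lies in its closure.

The curve selection lemma states that every point in the closure of a semialgebraic set is the value at $t=0$ of an analytic curve that lies in the set for small $t>0$ [Bochnak et al., 1998, Proposition 8.1.13]. Take such a curve $(\xi(t),\varepsilon(t))$, and set $\delta=2t\xi'(t)$. Then $|\delta|=O(|\xi(t)|)$.

If $f_j(\xi(t))$ vanishes identically, take $\gamma_j=1$. Otherwise it vanishes to a finite order $l_j\ge1$, and the required $\gamma_j$ tends to $2l_j$. Since $\varepsilon(t)\to0$, all conditions hold for small $t>0$, a contradiction. ∎

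**Lemma C.3.** *Let $\mathcal V$ be a $C^1$ vector field on a Euclidean space, and let $\mathcal K$ be compact. Suppose that at every zero of $\mathcal V$ in $\mathcal K$, the Jacobian has an eigenvalue with positive real part. Then there are $r,c,C>0$, depending on $\mathcal V$ and $\mathcal K$, such that for every $t\ge0$ the set*

$$\{\xi\in\mathcal K:\text{the orbit of }\xi\text{ stays within distance }r\text{ of }\xi\text{ during }[0,t]\}$$

*has Lebesgue measure at most $Ce^{-ct}$.*

*Proof.* By compactness, it suffices to prove the bound for orbits staying in a small ball around a given $\xi_*\in\mathcal K$. If $\mathcal V(\xi_*)\ne0$, all orbits leave a small ball in bounded time.

Otherwise, let $J$ be the Jacobian at $\xi_*$. Choose $\gamma>0$ below the largest real part of its eigenvalues and different from all their real parts. Solve the Lyapunov equation on the stable and unstable subspaces of $J-\gamma I$. This gives a quadratic form $\mathsf q$, positive at some unit vector $e$, such that

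$$\langle\nabla\mathsf q(u),(J-\gamma I)u\rangle\ge|u|^2\qquad\text{for all }u.$$

In a sufficiently small ball, the difference $u$ of two orbits then satisfies $\frac d{dt}\mathsf q(u)\ge2\gamma\,\mathsf q(u)$. If $u(0)=se$ and both orbits stay in the ball until time $t$, then $s^2e^{2\gamma t}\le C$. So every line parallel to $e$ meets the set of such initial points in a set of diameter $O(e^{-\gamma t})$. Fubini's theorem gives the bound. ∎

**Fact C.4** (Łojasiewicz; see Kurdyka [1998, Theorem 2]). *Let $F$ be real analytic on a Euclidean space. Segments of trajectories of $-\nabla F$ contained in a given bounded set have uniformly bounded length. In particular, every bounded forward trajectory converges to a critical point.*
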